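# The Worst-Case Cost of Link Direction in Distributed Optimization with Noisy Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $n$ agents can minimize the average of smooth, strongly convex costs on $\mathbb R^p$ when each agent hears only a noisy weighted sum of its neighbors' signals. Signals have bounded amplitude, the agents share random bits, and the weight matrix is fixed or redrawn independently in each round from a known law. Every cut has expected weight at least $\lambda\le1/2$, and the noise level $\sigma$ is bounded away from zero. For a fixed condition number, we determine the worst-case number of rounds that the best algorithm needs to reach accuracy $\varepsilon$. Up to factors subpolynomial in $n/\lambda$ and polylogarithmic in $p$, it is $n\sigma^2\lambda^{-2}p\log(1/\varepsilon)$ for symmetric weights and $n^2\sigma^2\lambda^{-2}p\log(1/\varepsilon)$ for directed weights. The separation already occurs on graphs of degree two that are strongly connected in every round. The upper bounds come from a method that converges linearly to the exact optimum, almost surely, under noise of bounded variance.

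## I. Introduction

A network of $n$ agents is to solve

$$\min_{x\in\mathbb R^p}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $f_i$ is private to agent $i$. With exact communication, Push-Pull/AB [2], [3] converges linearly on directed graphs. Pu [1] observed that link noise accumulates in the gradient tracker of such methods. He proposed R-Push-Pull, which avoids the accumulation and reaches a neighborhood of the optimum. In his model an agent receives a weighted sum of its neighbors' values plus noise. We call this *noisy mixing*.

Later work obtained exact convergence through decaying gains [4]. The known mean-square rates include $O(k^{-1+\delta})$ on directed graphs [5], $O(1/k)$ on undirected graphs [6], and nearly $O(k^{-1/3})$ with row-stochastic weights alone [7]. These are guarantees for particular iterations. They leave open what noisy mixing costs the best algorithm, and whether directed networks are inherently more vulnerable to it.

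When each link is a separate fixed channel, coding can remove the noise link by link [8]. Lower bounds for that setting appear in [9], and noiseless bit bounds go back to [13]. Under noisy mixing, the signal crossing a cut may be spread over many receivers, none of which hears it well. The closest results concern agents that sample uniformly random peers, where spreading one bit takes about $n$ rounds [10], [11]. We treat arbitrary weight laws, exact sums and arbitrarily high accuracy.

### A. Main Contribution

We work with bounded signals, shared randomness, and a known law of the weights whose cuts have expected weight at least $\lambda$.

First, we show that every network with symmetric weights can add the agents' bits exactly in $n(1+\sigma^2)\lambda^{-2}(n/\lambda)^{o(1)}$ rounds. Every directed network can do so in $O(n^2(1+\sigma^2)\lambda^{-2}\log^3n)$ rounds. Second, we turn these protocols into a linearly convergent method for (1). Third, we prove lower bounds for all algorithms, including nonlinear ones with unlimited memory. For a fixed condition number, $\lambda\le1/2$ and $\sigma$ bounded away from zero, they nearly match both upper bounds.

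Several ingredients have earlier sources.

- Listening and then amplifying is used in [11], and zooming quantization in [16].
- Repeated expander decomposition comes from [14], and hierarchies of contracted expanders from [15].
- Our outer iteration is Nesterov's method [19], with modular quantization as in [17] and recursive checking as in [18].
- That correlated senders cannot serve all cuts at once was exploited for the diamond relay network in [12].

### B. Notation

The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_\infty$ is the maximum norm. For a scalar random variable, $\|X\|_4=(\mathbb EX^4)^{1/4}$. Relative entropy is written $\mathrm{KL}$. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute. Constants $c_0,C_0$ depend only on a lower bound $\sigma_0>0$ for the noise level.

### C. Organization

Section II gives the model and Section III the method. Section IV proves the upper and lower bounds from two main lemmas, whose proofs are in the Appendix. Section V gives an example, and Section VI concludes.

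## II. Problem Formulation

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The minimizer of (1) satisfies $\|x^*\|\le R$. We write $\kappa=L/\mu$.

There are $n\ge2$ agents, and rounds are synchronous. In round $k$, agent $j$ emits $z_{j,k}\in\mathbb R^m$ with $\|z_{j,k}\|\le1$. Agent $i$ observes

$$y_{i,k}=\sum_{j=1}^nA_{ij,k}\,z_{j,k}+\xi_{i,k}.\tag{2}$$

It does not observe $A_k=[A_{ij,k}]$.

**Assumption 2.** The matrices $A_k$ are independent and identically distributed. They are nonnegative, with zero diagonal and row sums at most one. Their mean $W$ satisfies, for some $\lambda>0$,

$$\sum_{i\in S,\ j\notin S}W_{ij}\ge\lambda\qquad\text{for every nonempty proper set }S\text{ of agents}.\tag{3}$$

A fixed weight matrix is the special case $A_k=W$. The network is *reciprocal* if $A_k$ is almost surely symmetric. Taking $S$ to be a singleton shows that $\lambda\le1$.

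**Assumption 3.** The stacked noise vectors $\xi_k\in\mathbb R^{nm}$ are independent across rounds. They are also independent of the weights and of the algorithm's random bits. Each has mean zero and covariance at most $\sigma^2I$.

An *algorithm* chooses $m$. It computes each agent's signals and estimates from that agent's index, cost function and past observations, together with private and shared random bits. It may depend on $n,p,\mu,L,R,\sigma$ and the law of $A_k$. Our upper bounds use $m\le2$ and need only the mean $W$ of that law.

We write

$$\bar\sigma^2=1+\sigma^2,\qquad N=16n/\lambda,\qquad \ell=\ln(2np\kappa).$$

## III. A Robust Method Based on Counting

A *counting protocol* takes one bit from each agent and runs for a fixed number $\tau$ of rounds. With probability at least $7/8$, all agents output the number of ones. Repeating it $O(\log(1/\delta))$ times and taking the most frequent answer lowers the failure probability to $\delta$. Integers are added by counting each binary digit separately.

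Set

$$\alpha=\kappa^{-1/2},\qquad \rho=1-\frac\alpha4,\qquad h_t=\frac{\alpha LR\rho^t}{2\sqrt p},$$

and let $q$ be the least power of two with $q\ge8n\kappa\sqrt p$.

> **Algorithm 1: An Accelerated Counting Method**
>
> Every agent starts from $x_0=v_0=0$. For $t=0,1,\dots$:
>
> 1. Set $\tilde x_t=(x_t+\alpha v_t)/(1+\alpha)$.
> 2. Agent $i$ rounds $\nabla f_i(\tilde x_t)/h_t$ to a nearest integer vector and reduces it modulo $q$.
> 3. The agents add these residues by counting, with total failure probability at most $1/64$. Let $s_t\in[-q/2,q/2)^p$ represent the sum modulo $q$.
> 4. With $g_t=h_ts_t/n$, set
> $$x_{t+1}=\tilde x_t-\frac{g_t}{L},\qquad v_{t+1}=(1-\alpha)v_t+\alpha\tilde x_t-\frac\alpha\mu g_t.$$

One iteration takes $U=O(\tau p\ell^2)$ rounds. Failed iterations are detected and repeated by the checks of Lemma 4.

### A. Algorithm Development

Suppose that the weight $\lambda$ entering a set is spread evenly over about $n$ receivers. One receiver needs about $n^2\sigma^2/\lambda^2$ rounds to decode a bit. The sum of all their observations has signal $\lambda$ and variance about $n\sigma^2$, so it reveals the bit $n$ times sooner. But that sum must itself be computed over the noisy network.

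Reciprocity provides a way to compute it. For every realization of symmetric weights,

$$\sum_{i,j}A_{ij,k}(x_j-x_i)=0.\tag{4}$$

Averaging therefore conserves a total, apart from the drift caused by noise, as identified in [1].

We average briefly, subtract a common estimate and double the remainders. Noise from the $j$-th such stage enters the reconstructed total with weight $2^{-j}$. The drift is then summable, and rounding to an integer removes it.

This works inside a well-connected group. A group that can count can pool its observations and act as a single receiver. We repeat the construction on these larger receivers until only one remains.

## IV. Convergence Analysis

### A. Preliminary Analysis

**Lemma 1.** Under Assumption 1, if all sums in Algorithm 1 are correct, then $\|x_t-x^*\|\le\sqrt{2\kappa}\,R\rho^t$.

*Proof.* Let $\Phi_t=f(x_t)-f(x^*)+\frac\mu2\|v_t-x^*\|^2$. First suppose that $g_t=\nabla f(\tilde x_t)$, and put $u=(1-\alpha)v_t+\alpha\tilde x_t-x^*$. Smoothness and $\alpha^2/\mu=1/L$ give

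$$\Phi_{t+1}\le f(\tilde x_t)-f(x^*)-\alpha\langle g_t,u\rangle+\tfrac\mu2\|u\|^2.$$

Here

$$\alpha u=(1-\alpha)(\tilde x_t-x_t)+\alpha(\tilde x_t-x^*),\qquad \|u\|^2\le(1-\alpha)\|v_t-x^*\|^2+\alpha\|\tilde x_t-x^*\|^2.$$

Strong convexity then yields $\Phi_{t+1}\le(1-\alpha)\Phi_t$.

The function $\sqrt{f-f(x^*)}$ is $\sqrt{L/2}$-Lipschitz. A gradient error $e_t$ moves $x_{t+1}$ by $\|e_t\|/L$ and $v_{t+1}$ by $\|e_t\|/\sqrt{L\mu}$. Hence, in general,

$$\sqrt{\Phi_{t+1}}\le(1-\alpha/2)\sqrt{\Phi_t}+\|e_t\|/\sqrt L.\tag{5}$$

We show by induction that $\sqrt{\Phi_t}\le\sqrt LR\rho^t$. This holds at $t=0$. If it holds at $t$, then $x_t$, $v_t$ and $\tilde x_t$ lie within $\sqrt{2\kappa}R\rho^t$ of $x^*$. Each coordinate of the sum of the rounded vectors has magnitude at most

$$n\big(2\sqrt2\,\kappa\sqrt p+\tfrac12\big)<q/2.$$

Thus $s_t$ equals that sum, and $\|e_t\|\le\sqrt p\,h_t/2=\alpha LR\rho^t/4$. Now (5) completes the induction. ∎

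### B. Main Results

**Lemma 2.** Under Assumptions 2 and 3, there is a counting protocol of duration at most

$$\tau_{\rm dir}=C\,\frac{n^2\bar\sigma^2}{\lambda^2}\ln^3n.$$

If the network is reciprocal, there is one of duration at most

$$\tau_{\rm rec}=\frac{n\bar\sigma^2}{\lambda^2}\exp\!\big(C\sqrt{\ln N\,\ln\ln N}\big).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Let Assumptions 1–3 hold. Take $\tau=\tau_{\rm dir}$, or $\tau=\tau_{\rm rec}$ if the network is reciprocal. For every $\varepsilon\le R/100$, Algorithm 1 with checks brings all agents within $\varepsilon$ of $x^*$, with probability at least $63/64$, in

$$O\big(\tau\,p\sqrt\kappa\;\ell^3\ln(R/\varepsilon)\big)\tag{6}$$

rounds. A version without a preset accuracy produces estimates $\hat x_{i,k}$ such that, almost surely, for all large $k$,

$$\max_i\|\hat x_{i,k}-x^*\|\le\sqrt{2\kappa}\,R\exp\Big(-\frac{ck}{\tau p\sqrt\kappa\,\ell^2}\Big).\tag{7}$$

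*Proof.* By Lemma 1, it suffices to perform $\lceil4\sqrt\kappa\ln(\sqrt{2\kappa}R/\varepsilon)\rceil$ correct iterations. Lemma 4 performs them within the time (6).

For (7), make successive runs of $2^r$ iterations, $r=1,2,\dots$, and report the result of the latest completed run. By Lemma 4, run $r$ fails with probability at most $4^{-3-\sqrt r}$. These probabilities are summable, so almost surely only finitely many runs fail. For large $k$, the latest completed run has at least $ck/U$ iterations. Lemma 1 gives (7). ∎

The converse rests on a set of agents that can almost predict its observations from its own signals. For a signal array $z$ and a set $S$, let $P_{z,S}$ be the law of $(y_i)_{i\in S}$ in one round.

**Lemma 3.** Let $n\ge12$, $\lambda\le1/2$ and $\sigma\ge\sigma_0$, and let the noise be $\mathcal N(0,\sigma^2I)$. There are a reciprocal network and a directed network, both satisfying Assumption 2, with the following property.

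Each has fixed sets $\mathcal I,\mathcal F$ of agents, with $|\mathcal I|\ge n/3$ and $\mathcal F\ne\emptyset$, and a random set $S\supseteq\mathcal F$ disjoint from $\mathcal I$. For every $z$ there is a law $Q_{z,S}$, depending only on $S$ and $(z_i)_{i\in S}$, such that

$$\mathbb E_S\,\mathrm{KL}(P_{z,S}\|Q_{z,S})\le\Gamma:=\begin{cases}C_0\lambda^2/(\sigma^2n)&\text{(reciprocal)},\\ C_0\lambda^2\ln^4n/(\sigma^2n^2)&\text{(directed)}.\end{cases}\tag{8}$$

Each network can be chosen in either of two forms:

- a fixed weight matrix;
- a random graph with link weights $1/2$, whose in- and out-degrees are at most two and constant in time. For $\lambda=1/2$, this graph is strongly connected in every round.

*Proof.* See Appendix C. ∎

**Theorem 2.** Take the parameters, noise and networks of Lemma 3, and let $\varepsilon\le R/100$. Suppose that, for all costs satisfying Assumption 1, an algorithm brings every agent within $\varepsilon$ of $x^*$ after $T$ rounds with probability at least $1/2$. Then

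$$T\ge c_0\frac{n\sigma^2}{\lambda^2}\,p\ln\frac R\varepsilon\quad\text{(reciprocal)},\qquad T\ge c_0\frac{n^2\sigma^2}{\lambda^2\ln^4n}\,p\ln\frac R\varepsilon\quad\text{(directed)}.$$

*Proof.* Draw $\theta$ uniformly from the ball of radius $R$. Set $f_i(x)=\frac\mu2\|x-\theta\|^2$ for $i\in\mathcal I$, and $f_i(x)=\frac\mu2\|x\|^2$ otherwise. Then $x^*=|\mathcal I|\theta/n$.

Draw $S$ independently of the whole execution. Let $\omega$ contain all random bits of the algorithm, and let $Y_k=(y_{i,k})_{i\in S}$. The signals of $S$ in round $k$ are determined by $(S,\omega,Y_{<k})$. So is the law $Q_{z_k,S}$. Mutual information is at most the expected divergence from any such law, which gives

$$I(\theta;Y_k\mid S,\omega,Y_{<k})\le\mathbb E\,\mathrm{KL}(P_{z_k,S}\|Q_{z_k,S})\le\Gamma.$$

The last step uses the independence of $z_k$ and $S$. By the chain rule, $I(\theta;S,\omega,Y_{\le T})\le T\Gamma$.

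An agent in $\mathcal F$ can rescale its output to estimate $\theta$ within $3\varepsilon$ with probability at least $1/2$. An estimate independent of $\theta$ succeeds with probability at most $(3\varepsilon/R)^p$. Data processing for this event gives

$$T\Gamma\ge\frac p2\ln\frac R{3\varepsilon}-\ln2\ge\frac p8\ln\frac R\varepsilon.$$

Substituting (8) proves both bounds. ∎

## V. An Example

Draw a strongly connected graph independently in every round, with in- and out-degrees at most two and weight $1/2$ on each link. Then (3) holds with $\lambda=1/2$. Fix $p$, $\kappa$ and $\sigma>0$. Theorems 1 and 2 give the following worst-case round complexities as $n\to\infty$.

| Links | Rounds to accuracy $\varepsilon\le R/100$ |
|---|---|
| Undirected | $n^{1+o(1)}\ln(R/\varepsilon)$ |
| Directed | $n^{2+o(1)}\ln(R/\varepsilon)$ |

No single weak cut explains the second row. If all agents outside a set $S$ send the same unit signal, the power received in $S$ is

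$$\sum_{i\in S}\Big(\sum_{j\notin S}W_{ij}\Big)^2\ge\frac{\lambda^2}n$$

in either class of networks. However, senders that act together can be predicted from a small sample of them. The random set in Lemma 3 contains such a sample at every scale.

## VI. Conclusions

In the model of Section II, directed links cost a factor of nearly $n$ over reciprocal links in the worst case. This holds for a fixed condition number, $\lambda\le1/2$ and noise bounded away from zero, up to the subpolynomial and logarithmic factors in our bounds. Exact linear convergence is possible in both classes.

The factor $\sqrt\kappa$ in (6) is not matched by our lower bounds. Unlike R-Push-Pull, our protocols use the whole matrix $W$ and shared randomness, and their constants are large. The complexity of arbitrary, nonstationary sequences of undirected graphs is not determined here.

## Appendix

### A. Supporting Lemmas

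**Lemma 4.** The first $M$ iterations of Algorithm 1 can be performed correctly in $O(MU)$ rounds, except with probability at most $4^{-3-\sqrt{\log_2M}}$.

*Proof.* Consider a batch of iterations started from a correct common state. Agent $i$ records the list $a_i$ of residues it contributed and the list $b_i$ of sums it decoded. The batch is correct exactly when all records are complete and $b_i=\sum_ja_j$ modulo $q$ for every $i$.

To check this, draw three shared uniform vectors $r$ over $\mathbb Z_q$, and compute $\sum_j\langle r,a_j\rangle$ for each. Agent $i$ complains if a result differs from $\langle r,b_i\rangle$ or if its record is incomplete. The agents then count the complaints.

A nonzero discrepancy escapes each $r$ with probability at most $1/2$. We make the total probability of a counting error at most $1/8$. Then all verdicts are right with probability at least $3/4$. Majority voting gives a check with error probability $\delta$ in $O(U\log(1/\delta))$ rounds.

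Let $\mathcal R_0$ be one iteration. Procedure $\mathcal R_j$ makes $2^j+1$ attempts at $\mathcal R_{j-1}$, and checks each with error probability $2^{-j-2}4^{-j-3}$. A rejected attempt is undone. Accepted attempts are kept until there are $2^j$ of them. Thus $\mathcal R_j$ aims to perform $M_j=2^{j(j+1)/2}$ iterations.

It fails only if a check errs or two attempts fail. By induction, its failure probability is at most

$$\binom{2^j+1}{2}4^{-2j-4}+(2^j+1)2^{-j-2}4^{-j-3}\le4^{-j-3}.$$

Its duration $U_j$ satisfies

$$\frac{U_j}{M_j}=(1+2^{-j})\,\frac{U_{j-1}+O(jU)}{M_{j-1}},$$

so $U_j=O(M_jU)$. If $M_{j-1}<M\le M_j$, replace the top-level target $2^j$ by $\lceil M/M_{j-1}\rceil$, again with one spare attempt. The duration is $O(MU)$, and $j\ge\sqrt{\log_2M}$. ∎

**Lemma 5.** Take an undirected graph on at most $n$ vertices, with weights $w$, degrees $d_a$ and $D=\sum_ad_a$. Let $K=2^H$ and $\gamma=1/(4\log_2n)$. There are partitions $\Pi_0,\dots,\Pi_{H-1}$ of the vertices with the following properties.

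Let $w_l$ keep only the edges whose ends are separated by each of $\Pi_0,\dots,\Pi_{l-1}$, and let $\pi^l_a=\sum_bw_l(a,b)+d_a/K$. For every class $X\in\Pi_l$ and every $Y\subset X$,

$$w_l(Y,X\setminus Y)\ge\gamma\min\{\pi^l(Y),\pi^l(X\setminus Y)\}.\tag{9}$$

Moreover, the degrees of $w_H$ sum to at most $2D/K$.

*Proof.* To build $\Pi_l$, start with one class and split any class along a set that violates (9). Charge the weight of the split to the side with fewer vertices, at most $\gamma\pi_a^l$ to vertex $a$. Each vertex is charged at most $\log_2n$ times. The degree sums $D_l$ of $w_l$ therefore satisfy $D_{l+1}\le(D_l+D/K)/2$. This gives $D_H\le2D/K$. ∎

**Lemma 6** (Cheeger's inequality [20])**.** Let $M$ be a reversible stochastic matrix with diagonal entries at least $1/2$ and positive stationary distribution $\hat\pi$. Suppose that $\sum_{a\in Y,b\notin Y}\hat\pi_aM_{ab}\ge\phi\,\hat\pi(Y)$ whenever $\hat\pi(Y)\le1/2$. Then its nontrivial eigenvalues lie in $[0,1-\phi^2/2]$. In particular,

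$$\|M^tx-(\hat\pi^{\mathsf T}x)\mathbf 1\|_\infty\le\frac{(1-\phi^2/2)^t\|x\|_\infty}{\sqrt{\min_a\hat\pi_a}}.$$

### B. Proof of Lemma 2

#### Reciprocal networks

Let $H=2+\lceil\sqrt{\ln N\ln\ln N}\rceil$ and $K=2^H$. Below, $\Lambda$ denotes a factor bounded by $(\ln N)^C$, which may change from line to line.

A set $a$ of agents has *price* $P$ if its members can count their bits in at most $P|a|$ rounds, with failure probability at most $1/8$, while all other agents are silent. Singletons have price zero. All subprotocols run one after another on a fixed schedule. Signals are truncated to the unit ball, which has no effect unless a failure has occurred.

Suppose the agents are partitioned into at least two *clusters*, each of price $P$. For distinct clusters define $w(a,b)=\sum_{i\in a,j\in b}W_{ij}$. By (3), every degree $d_a$ is at least $\lambda$. Also $D\le n$. Apply Lemma 5 to this graph.

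Fix a class $X\in\Pi_l$ containing at least two clusters and $n_X$ agents. Write

$$\pi=\pi^l,\qquad \pi_*=\lambda/K,\qquad \nu=\pi_*/\pi(X).$$

Then $\pi_a\ge d_a/K\ge\pi_*$ and $\lambda/(2nK)\le\nu\le1/2$.

Let $M$ be the stochastic matrix on $X$ with $M_{ab}=w_l(a,b)/(2\pi_a)$ for $a\ne b$. By (9), Lemma 6 applies with $\phi=\gamma/2$. Hence there is $T_0=O(\ln^3N)$ such that

$$\|M^{T_0}x-\bar x\mathbf 1\|_\infty\le1/64\qquad\text{whenever }\|x\|_\infty\le1,\tag{10}$$

where $\bar x$ is the $\pi$-weighted mean. Put $\eta=1/(64T_0)$.

*Step 1: one averaging step.* Suppose the members of each $a\in X$ share a number $x_a\in[-1,1]$. Fix $\delta\le1/4$ with $1/\delta\le\Lambda$. We show that, except with probability $3\delta$, they can obtain shared numbers

$$x_a^+=(Mx)_a+\zeta_a,\qquad |\zeta_a|\le\eta,\qquad \Big|\sum_a\pi_a\zeta_a\Big|\le\eta\pi_*,\tag{11}$$

in a number of rounds at most

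$$\Lambda\,n_X\big(P+K^4\bar\sigma^2/\lambda^2\big).\tag{12}$$

In each of $T_1$ rounds, the agents draw a shared uniform subset $J\subseteq\{0,\dots,l-1\}$. They also draw an independent shared sign for every class of every $\Pi_{l'}$ with $l'<l$. Let $s_a$ be the product, over $l'\in J$, of the sign of the class containing $a$. Define

$$\chi_{ab}=2^l(-1)^{|J|}s_as_b.$$

Then $\chi_{ab}=\chi_{ba}$ and $|\chi_{ab}|\le K$. By inclusion–exclusion, $\mathbb E\chi_{ab}$ is one if all the earlier partitions separate $a$ from $b$, and zero otherwise.

Every member of $a$ transmits $s_a(x_a,1)/\sqrt2$. Agent $i\in a$ computes

$$\sqrt2\,2^l(-1)^{|J|}s_a\big(y_i^{(1)}-x_ay_i^{(2)}\big)=\sum_{b\in X}\sum_{j\in b}A_{ij}\chi_{ab}(x_b-x_a)+\text{noise},\tag{13}$$

and averages this over the $T_1$ rounds. The sum of these averages over $i\in a$ equals

$$\sum_{b\in X}w_l(a,b)(x_b-x_a)+e_a,\qquad\mathbb Ee_a=0.$$

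The weight entering $a$ in one round is at most $|a|$ and has mean $d_a$. Its second moment is therefore at most $|a|d_a$. The noise coefficients in (13) have squared norm at most $4K^2$ per agent. When (13) is summed over all agents of $X$, its signal terms cancel in every round, as in (4). Consequently,

$$\mathbb Ee_a^2\le\frac{4K^2|a|(d_a+\sigma^2)}{T_1},\qquad \mathbb E\Big(\sum_ae_a\Big)^2\le\frac{4K^2n_X\sigma^2}{T_1}.$$

Since $\pi_a\ge d_a/K$, $d_a\ge\lambda$ and $\lambda\le1$,

$$\sum_a\frac{\mathbb Ee_a^2}{\pi_a^2}+\frac{\mathbb E(\sum_ae_a)^2}{\pi_*^2}\le\frac{8K^4n_X\bar\sigma^2}{T_1\lambda^2}.$$

Take $T_1=\lceil8K^4n_X\bar\sigma^2/(\lambda^2\eta^2\delta)\rceil$. By Chebyshev's inequality, except with probability $\delta$ we have $|e_a|\le\eta\pi_a$ for all $a$ and $|\sum_ae_a|\le\eta\pi_*$.

Each agent truncates its average at magnitude $Kn/\delta$ and rounds it to a multiple of $\eta\pi_*/n$. Its average has second moment at most $8K^2$, so the probability of any truncation is at most $\delta$. The rounding errors total at most $\eta\pi_*$.

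The rounded values have $O(\ln N)$ bits. Each cluster adds them using its counting protocol, repeated so that the total failure probability is at most $\delta$. It divides the result by $2\pi_a$ and adds it to $x_a$. This gives (11) within the time (12).

Call $T_0$ consecutive averaging steps a *smoothing*. Suppose it starts from $\|x\|_\infty\le1/2$ and no step fails. By (10) and (11), all intermediate states lie in $[-1,1]$, and the result $x'$ satisfies

$$\|x'-\bar x\mathbf 1\|_\infty\le1/32,\qquad|\bar x'-\bar x|\le\nu/64.\tag{14}$$

*Step 2: announcing a bit.* A fixed leader $a_0\in X$ holds $\beta\in\{-1,1\}$. Set $x_{a_0}=\beta\pi_*/(2\pi_{a_0})$ and all other states to zero. The mean is $\beta\nu/2$.

Choose $j_0\ge0$ with $1/8<2^{j_0}\nu/2\le1/4$. Smooth and double the states $j_0$ times, and then smooth once more. By (14), the mean after $j$ doublings is within $2^j\nu/32$ of $2^j\beta\nu/2$. Every smoothing therefore starts with states in $[-1/2,1/2]$. The last one starts with a mean of sign $\beta$ and magnitude above $1/16$. So every cluster ends with a state of sign $\beta$.

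*Step 3: counting in $X$.* Each cluster holds a bit $b_a$. Set $x_a=b_a\pi_*/(2\pi_a)$, so that the mean is $m_0=\frac\nu2\sum_ab_a$.

Let $j_1=\lceil\log_2(1/\nu)\rceil$. For $j=0,\dots,j_1-1$, do the following.

1. Smooth the states.
2. The leader rounds its state to a nearest multiple $r_j$ of $1/16$. It announces $r_j$ by six uses of Step 2, carried out in separate variables.
3. Every cluster replaces $x_a$ by $2(x_a-r_j)$.

By (14), all states have magnitude at most $3/16$ after each stage. The means obey $|m_{j+1}/2-m_j+r_j|\le\nu/64$. Therefore

$$\Big|m_0-\sum_{j<j_1}2^{-j}r_j\Big|\le\frac{3\nu}{16}+\frac\nu{32}<\frac\nu4.$$

Since $m_0$ is a multiple of $\nu/2$, every cluster recovers $\sum_ab_a$ exactly.

This uses $O(T_0\ln^2N)$ averaging steps. Choose $\delta$ so that the total failure probability is at most $1/8$. The duration is again bounded by (12).

*Step 4: merging clusters.* Form the bipartite incidence graph between the clusters and the classes of $\Pi_0,\dots,\Pi_{H-1}$. Merge the clusters in each connected component. Every edge between different components survives in $w_H$, so the new degree sum is at most $2D/K$.

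To count in a component, root a spanning tree of its incidence graph at a cluster. Each cluster first counts its own bits. Going upward, each class adds the totals of its child clusters, and its parent cluster adds the result to its own total. Going downward, each class distributes the final total by a sum in which only its parent contributes. These sums are computed digit by digit using Step 3. Classes with one cluster need no communication.

Each agent belongs to $H$ classes. Repeating every count $O(\ln N)$ times makes the overall failure probability at most $1/8$. The new clusters thus have price

$$P'\le\Lambda\big(P+K^4\bar\sigma^2/\lambda^2\big).\tag{15}$$

The factor $K^4$ in (15) does not multiply $P$. Starting from singletons, after $O(\ln N/H)$ levels the degree sum is below $\lambda$. Only one cluster then remains. Its price is at most

$$\Lambda^{O(\ln N/H)}K^4\frac{\bar\sigma^2}{\lambda^2}\le\frac{\bar\sigma^2}{\lambda^2}\exp\!\big(C\sqrt{\ln N\ln\ln N}\big).$$

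#### Directed networks

We first construct a schedule that depends only on $W$. A *token* is a partial sum. Initially each agent holds its bit as a token.

A phase has $2n$ segments and starts with all its tokens *live*. Before each segment, and after the last, apply the following rule as long as possible, breaking ties by index. If an agent knows two live tokens, both are retired everywhere, and that agent holds their sum for the next phase.

During a segment, each agent relays the live token it knows, if any. The *exposure* of agent $i$ to a token starts the phase at zero. In each segment it increases by $\sum_jW_{ij}$, summed over the agents $j$ relaying that token. At the end of a segment, an agent learns every live token to which its exposure is at least $\lambda$.

We claim that a token still live after the last segment is known to everyone. Suppose not. In every segment, all agents who know it relay it. By (3), the total exposure of the others rises by at least $\lambda$. At most $n-1$ segments end with a new agent learning it. In the remaining segments, at least $n+1$ of them, this exposure goes to agents whose totals stay below $\lambda$. This gives $(n+1)\lambda<n\lambda$, a contradiction.

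Hence at most one token is left unpaired, and its holder keeps it for the next phase. After $\lceil\log_2n\rceil$ phases only the full count remains. One more phase delivers it to everyone.

To implement the schedule, give each segment one slot for each of the $O(\ln n)$ binary digits and each of $O(\ln n)$ repetitions. A slot lasts $T_2=\lceil16n\bar\sigma^2/\lambda^2\rceil$ rounds. In every round, each token receives an independent shared sign. Its relays transmit that sign times the current digit, encoded as $\pm1$.

For each token, digit and repetition, an agent accumulates its observations multiplied by the token's sign. Consider the execution in which all relayed values are correct. The accumulator has mean $T_2$ times the digit times the exposure, and variance at most $2nT_2\bar\sigma^2$. At the scheduled learning time, its sign is wrong with probability at most $1/8$.

The repetitions are independent. Majority voting and a union bound make all $O(n^2\ln^2n)$ decisions correct with probability at least $7/8$. On that event, the actual execution agrees with the correct one. The total duration is $O(nT_2\ln^3n)$. ∎

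### C. Proof of Lemma 3

Both constructions use a base graph, which is rewired with probability $2\lambda$ in each round. All links have weight $1/2$. Rewiring preserves all degrees and produces a strongly connected graph, so (3) holds. The fixed-matrix version uses the mean $W$ of this law.

Write $P_0$ for the law of the observations of $S$ under the base graph. Replacing one in-neighbor shifts an agent's mean observation by at most one. The resulting Gaussian likelihood ratio $\mathcal L$ has moments $\mathbb E\mathcal L^t=e^{t(t-1)x/2}$ for some $0\le x\le\sigma^{-2}$. In particular, $\mathbb E(\mathcal L-1)^4=e^{6x}-4e^{3x}+6e^x-3\le C_0x^2$. Hence

$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^4,\ \mathbb E\mathcal L^{-2}\le B:=e^{6/\sigma_0^2},\qquad\|\mathcal L-1\|_4\le C_0/\sigma.\tag{16}$$

#### The reciprocal network

The base graph consists of two undirected cycles $\mathcal I$ and $\mathcal F$, of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Rewiring deletes a fixed edge of $\mathcal I$ and a uniform edge $e$ of $\mathcal F$, and joins the two paths into one cycle. Take $S=\mathcal F$.

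For the fixed matrix, each agent of $\mathcal F$ receives weight $2\lambda/|\mathcal F|$ from $\mathcal I$. Let $Q$ omit this contribution. The divergence is at most $2\lambda^2/(\sigma^2|\mathcal F|)$.

For the random graph, take $Q=P_0$. Then $dP/dP_0=1+2\lambda\,\mathbb E_e(G_e-1)$, where $G_e$ is a product of two likelihood ratios, one at each end of $e$. Terms for disjoint edges are independent under $P_0$. Two uniform edges meet with probability $3/|\mathcal F|$. Thus

$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le\frac{12\lambda^2}{|\mathcal F|}\big(e^{2/\sigma^2}-1\big)\le\frac{C_0\lambda^2}{\sigma^2n}.$$

#### The directed network

Let $r$ be maximal with $3(r+1)2^r\le n$, and put $w=2^r$. Then $1\le r\le\log_2n$ and $w\ge cn/\ln n$.

Take layers $\mathcal V_0,\dots,\mathcal V_r$ of $w$ agents each, and a directed cycle $\mathcal F$ of $(r+1)w$ agents. The remaining agents form a directed cycle $\mathcal I$. Give each layer agent $a$ its own $\varphi(a)\in\mathcal F$ and its own $\psi(a)\in\mathcal I$. The base graph consists of the two cycles and all paths $\varphi(a)\to a\to\psi(a)$.

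Fix an edge $\iota\to\iota^+$ of $\mathcal I$ and an edge $o^-\to o$ of $\mathcal F$, such that $(o^-,\iota^+)$ is not of the form $(\varphi(a),\psi(a))$. Rewiring draws independent uniform $u_j\in\mathcal V_j$. It replaces each path $\varphi(u_j)\to u_j\to\psi(u_j)$ by the edge $\varphi(u_j)\to\psi(u_j)$. It also replaces the two fixed edges by $o^-\to\iota^+$ and

$$\iota\to u_0\to u_1\to\dots\to u_r\to o.$$

One cycle now passes through $\mathcal I$, $\mathcal F$ and all the $u_j$. Every other agent has an edge from this cycle and an edge to it.

Divide $\mathcal V_j$ into $2^j$ equal blocks. Let $S_j$ contain one uniform agent from each block, with all choices independent. Set

$$S=\mathcal F\cup S_0\cup\dots\cup S_r.$$

Note that $S_r=\mathcal V_r$. In the base graph, all in-neighbors of $S$ lie in $\mathcal F$.

*Fixed matrix.* The agent in $S_0$ receives $\lambda z_\iota/w$ from $\mathcal I$. For $j\ge1$, an agent in $S_j$ receives $\lambda/w$ times the average signal of $\mathcal V_{j-1}$. All other contributions to $S$ come from $S$.

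Let $Q$ replace $z_\iota$ by zero and each layer average by the average over its sample. The sample $S_{j-1}$ estimates the layer average with mean-square error at most $2^{-(j-1)}$. Hence

$$\mathbb E_S\,\mathrm{KL}(P\|Q)\le\frac{\lambda^2}{2\sigma^2w^2}\Big(1+\sum_{j=1}^r\frac{2^j}{2^{j-1}}\Big)\le\frac{C\lambda^2\ln^3n}{\sigma^2n^2}.$$

*Random graph.* For $i\in S$, let $\mathcal L_i(a)$ be the likelihood ratio at $y_i$ for hearing $a$ instead of the base in-neighbor. For $i\notin S$, let $\mathcal L_i(a)=1$. Define

$$\hat{\mathcal L}_i(a)=\begin{cases}\mathcal L_i(a),&a\in S,\\ 2^{-j}\sum_{b\in S_j}\mathcal L_i(b),&a\in\mathcal V_j\setminus S,\\ 1,&a=\iota.\end{cases}$$

With $u_{-1}=\iota$ and $u_{r+1}=o$, put

$$G=\mathbb E_u\prod_{j=0}^{r+1}\mathcal L_{u_j}(u_{j-1}),\qquad\hat G=\mathbb E_u\prod_{j=0}^{r+1}\hat{\mathcal L}_{u_j}(u_{j-1}).$$

Then $dP/dP_0=1-2\lambda+2\lambda G$. Define $Q$ by $dQ/dP_0=1-2\lambda+2\lambda\hat G$. This is a probability law that depends only on $S$ and its signals.

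All moments below are taken under $P_0$, where the observations are independent. By Jensen's inequality, (16) also holds for $\hat{\mathcal L}$. For every $S$,

$$\mathbb E_uB^{|\{j\,:\,u_j\in S\}|}\le B\prod_{j=0}^r\Big(1+\frac{2^jB}w\Big)\le Be^{2B}.\tag{17}$$

Another use of Jensen's inequality gives $\mathbb E\hat G^{-2}\le C_0$.

Replace the factors of $G$ by those of $\hat G$ one at a time, from left to right. The last factor is unchanged, because $u_r\in S$. This gives $G-\hat G=\sum_{j=0}^rD_j$.

The replacement at position $j$ matters only if $u_j\in S$ and $u_{j-1}\notin S$. In that case the factor at position $j-1$, if there is one, equals one. The average over $u$ therefore factors as

$$D_j=\frac1w\sum_{i\in S_j}E_j\,\Delta_i\,F_i,$$

where

$$E_j=\mathbb E_u\prod_{0\le l\le j-2}\hat{\mathcal L}_{u_l}(u_{l-1}),\qquad F_i=\mathbb E_u\Big[\prod_{l>j}\mathcal L_{u_l}(u_{l-1})\,\Big|\,u_j=i\Big].$$

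For $j=0$ we have $\Delta_i=\mathcal L_i(\iota)-1$. For $j\ge1$,

$$\Delta_i=\frac1w\sum_{a\in\mathcal V_{j-1}}\mathcal L_i(a)-\frac1{2^{j-1}}\sum_{a\in S_{j-1}}\mathcal L_i(a).$$

Given $S$, the variables $E_j,\Delta_i,F_i$ depend on disjoint sets of observations. By (17) and Jensen's inequality, the fourth moments of $E_j$ and $F_i$ are at most $C_0$.

We use twice the elementary bound

$$\mathbb E\Big(\sum_{b=1}^sX_b\Big)^4\le3s\sum_{b=1}^s\mathbb EX_b^4\tag{18}$$

for independent centered variables.

First, fix $i$ and $y_i$. For $j\ge1$, $\Delta_i$ is an average of $2^{j-1}$ independent centered terms, one for each block of $\mathcal V_{j-1}$. Averaging over $S_{j-1}$ and then over $y_i$, (16) and (18) give $\mathbb E\Delta_i^4\le C_0\sigma^{-4}4^{-j}$. For $j=0$ this is (16).

Second, condition on $S$ and on the observations outside $S_j$. The variables $\Delta_i$, $i\in S_j$, are then independent and centered, while $E_j$ and the $F_i$ are fixed. Apply (18) and then average over the remaining observations and $S$. This gives

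$$\mathbb ED_j^4\le\frac{C_0\,2^j}{w^4}\,\mathbb E\sum_{i\in S_j}\Delta_i^4\le\frac{C_0}{(w\sigma)^4}.$$

Consequently $\|G-\hat G\|_4\le C_0(r+1)/(w\sigma)$.

Finally, convexity gives $(1-2\lambda+2\lambda\hat G)^{-2}\le1+\hat G^{-2}$. By $\mathrm{KL}\le\chi^2$ and the Cauchy–Schwarz inequality,

$$\mathbb E_S\,\mathrm{KL}(P\|Q)\le4\lambda^2\,\mathbb E\frac{(G-\hat G)^2}{1-2\lambda+2\lambda\hat G}\le C_0\lambda^2\|G-\hat G\|_4^2\le\frac{C_0\lambda^2\ln^4n}{\sigma^2n^2}.$$

This proves (8). ∎
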